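# Adaptive Momentum Cannot Accelerate the Heavy Ball Method Unless the Coefficient Exceeds One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that adapting its parameters during the run does not accelerate the Heavy Ball method. Suppose a deterministic rule picks a momentum coefficient in $[0,1]$ and a learning rate of size $O(1/L)$ from the whole history. Then it needs $\Omega(\kappa/\log^2\kappa)$ iterations on some $L$-smooth strongly convex function with condition number $\kappa$. Up to the logarithms, this is the complexity of gradient descent. The Hessian of the hard function can be kept within one percent of a fixed matrix. For a fixed learning rate of order $1/L$, a single function defeats every sequence of coefficients in $[0,1]$, even one chosen in hindsight. The threshold is sharp: if the coefficient may reach any number greater than one, then $O(\kappa^{0.79})$ iterations with a fixed learning rate halve the error.

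**Keywords:** Adaptive Momentum · Heavy Ball Method · Lower Bounds · Accelerated Gradient Descent · Convex Optimization

## 1 Introduction

The Heavy Ball method [17] reduces the cost of minimizing a quadratic from order $\kappa$ to order $\sqrt\kappa$. With constant parameters, this gain does not extend to general smooth strongly convex functions [8, 11]. The counterexamples make the iterates cycle, and an algorithm that watches its own trajectory could notice a cycle and react to it.

Many methods tune the momentum from observations [16, 20]. Rashidi et al. [18] proposed the *Adaptive Momentum Coefficient* (AMoC), which treats the angle between the gradient and the previous update as a cheap substitute for curvature. They observed large speedups on convex problems, but their guarantee is of order $1/T$, like that of gradient descent. This raises the question of whether a better analysis, or a better formula for the coefficient, could give acceleration.

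In this work, we answer the question for all formulas at once. With bounded learning rates and coefficients in $[0,1]$, no deterministic rule improves on gradient descent by more than logarithmic factors. With coefficients in $[0,\bar\gamma]$, for any $\bar\gamma>1$, a polynomial improvement is possible. The lower bound holds even if the rule is told the minimizer, because it comes from the points that the recurrence can reach.

Section 2 recalls the two classical momentum methods, and Section 3 defines adaptive rules. Section 4 states the results and outlines the construction. Section 5 compares them with earlier work. The proofs are in the Appendix.

## 2 Background

Let $\mathcal F_{L,\kappa}$ be the class of functions $f:\mathbb R^D\to\mathbb R$, in any dimension, that have an $L$-Lipschitz gradient and are $L/\kappa$-strongly convex. We write $\theta^*$ for the minimizer and $f^*$ for the minimum. Gradient descent with learning rate $1/L$ halves $f-f^*$ in $O(\kappa)$ iterations.

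**Heavy Ball method.** With learning rate $\epsilon$ and momentum parameter $\mu$, the update is

$$d_{t+1}=\mu d_t-\epsilon\nabla f(\theta_t),\qquad \theta_{t+1}=\theta_t+d_{t+1}. \tag{1}$$

**Nesterov's method.** Here the gradient in (1) is evaluated at $\theta_t+\mu d_t$. With $\epsilon=1/L$ and a suitable $\mu<1$, the method halves the initial error in $O(\sqrt\kappa)$ iterations on all of $\mathcal F_{L,\kappa}$ [15].

## 3 Adaptive Momentum Rules

We let both parameters of (1) change at every iteration.

**Algorithm 1: Heavy Ball with adaptive parameters**

1. Start at $\theta_1$ with $d_1=0$.
2. For $t=1,2,\dots$:
   - Observe $f(\theta_t)$ and $g_t=\nabla f(\theta_t)$.
   - Choose $\gamma_t$ and $\epsilon_t$.
   - Set $d_{t+1}=\gamma_td_t-\epsilon_tg_t$ and $\theta_{t+1}=\theta_t+d_{t+1}$.

A *rule* is any deterministic map from the observations made so far to $(\gamma_t,\epsilon_t)$. It may be discontinuous, and it may depend on $L$, $\kappa$, the dimension and the iteration budget.

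Put $\Pi_{s,t}=\gamma_s\gamma_{s+1}\cdots\gamma_t$, with empty products equal to one. For $B,G\ge1$, a rule is *$(B,G)$-bounded* if every run on $\mathcal F_{L,\kappa}$ satisfies

$$0\le\epsilon_t\le B/L,\qquad \gamma_t\ge0,\qquad \Pi_{s,t}\le G\quad(s\le t). \tag{2}$$

The case $G=1$ is exactly $\gamma_t\in[0,1]$, and it includes arbitrary restarts. AMoC uses

$$\gamma_t=\mu\big(1-\beta\,\bar g_t\cdot\bar d_t\big), \tag{3}$$

where bars denote unit vectors. It has $G=1$ when $0\le\beta\le1$ and $\mu(1+\beta)\le1$. This contains the range of the convergence theorem in [18].

## 4 Complexity Analysis

Our hard functions are small relative perturbations of quadratics.

**Definition.** *A function $f$ with Lipschitz gradient is $\eta$-nearly quadratic if, for some positive definite matrix $H$, we have $(1-\eta)H\preceq\nabla^2f\preceq(1+\eta)H$ almost everywhere.*

Along a direction of curvature $\lambda+q_i$, Algorithm 1 becomes the following recurrence after the velocity is rescaled:

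$$v_{i+1}=v_i-a_i(\lambda+q_i)y_i,\qquad y_{i+1}=y_i+b_iv_{i+1}. \tag{4}$$

**Lemma 1.** *For every $G\ge1$ there is an integer $K\ge1$ with the following property. Let $\Lambda=\{1+j/m:1\le j\le m\}$, where $m\ge KT$. Let $1\le s<t\le T$, and take any $a_i\in[0,2]$, $b_i\in[1/2,G]$ and $q_i\in[0,1]$. Then, for all but a fraction $1/1600$ of the $\lambda\in\Lambda$, every solution of (4) on $[s,t]$ satisfies*

$$|v_s|+|v_t|\le K(|y_s|+|y_t|). \tag{5}$$

*Proof.* See Appendix A.1.

The lemma prevents a rule from steering oscillations of many frequencies back to an earlier position. The run therefore keeps entering regions where the function can still be modified. This leads to the main result.

**Theorem 1.** *Fix $G\ge1$ and $\eta\in(0,1/2]$. There is $c>0$ such that the following holds whenever $B\ge1$ and $\kappa\ge B/c$. For every $(B,G)$-bounded rule, there are an $\eta$-nearly quadratic $f\in\mathcal F_{L,\kappa}$ in dimension $O(\kappa^3)$ and a starting point such that*

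$$f(\theta)-f^*\ge\tfrac15\big(f(\theta_1)-f^*\big)\quad\text{for all }\theta\in\operatorname{conv}\{\theta_1,\dots,\theta_T\}, \tag{6}$$

*where $T=\lfloor c\,(\kappa/B)/\log^2(\kappa/B)\rfloor$.*

*Proof.* See Appendices A.2 and A.3.

The function has a slow coordinate and many stiff ones. To move quickly along the slow coordinate, the rule must keep its momentum while the learning rates add up to much more than $1/L$. During such a period, small bumps placed at the iterates make the stiff oscillations grow exponentially. These oscillations then push the slow coordinate away from the minimizer, so damping them later does not recover the loss.

For a fixed learning rate, the function can be chosen before the rule.

**Theorem 2.** *Fix $h>0$ and $\eta\in(0,1/2]$, and let $\epsilon_t=h/L$ for all $t$. There is $c>0$ such that, for every $\kappa\ge1/c$, there are an $\eta$-nearly quadratic $C^\infty$ function $f\in\mathcal F_{L,\kappa}$ and a starting point with the following property. For every sequence $\gamma_t\in[0,1]$, the bound (6) holds with $T=\lfloor c\kappa/\log\kappa\rfloor$.*

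*Proof.* See Appendix A.4.

Theorem 2 covers coefficients that are random, computed from exact Hessians, or found by line search. The next result shows that the upper limit of one cannot be raised in Theorem 1 unless the products in (2) are controlled. Let $\varrho=1+\sqrt2$, so that $\log_\varrho2\approx0.786$.

**Theorem 3.** *Fix $\bar\gamma>1$. For every $\kappa\ge2$, there are a constant learning rate $\epsilon\le1/L$ and a predetermined sequence in $[0,\bar\gamma]$, of length $O(\kappa^{\log_\varrho2}\log^2\kappa)$, with which Algorithm 1 halves $f-f^*$ for every $f\in\mathcal F_{L,\kappa}$. The sequence starts with zero, so it can be repeated.*

*Proof.* See Appendix A.5.

Thus, among rules with learning rates $O(1/L)$ and coefficients in $[0,\bar\gamma]$, the exponent of $\kappa$ can be brought below one **if and only if $\bar\gamma>1$**.

Theorem 1 also applies to smooth convex minimization. Given a budget $T\ge2$, take $\kappa$ of order $BT\log^2T$. Since $f(\theta_1)-f^*\ge L\|\theta_1-\theta^*\|^2/(2\kappa)$, every iterate and every weighted average of the iterates has error

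$$\Omega\!\left(\frac{L\|\theta_1-\theta^*\|^2}{B\,T\log^2T}\right). \tag{7}$$

For fixed $B$ and $G$, the order $1/T$ in [7, 18] is therefore optimal over all rules, up to logarithms.

## 5 Related Work

We discuss the closest work in three parts.

### 5.1 Constant Parameters

Ghadimi et al. [7] proved unaccelerated global rates for the Heavy Ball method. Lessard et al. [11] found a cycle for the tuning that is optimal on quadratics. Goujaud et al. [8] ruled out acceleration for every constant tuning, and theirs is the closest result to ours. Later papers treat dimension one [6] and the optimal constant in the rate [9]. Positive results are available under a bound on the Lipschitz constant of the Hessian [22], which we do not assume.

### 5.2 Predetermined Schedules

Altschuler and Parrilo [2] accelerated gradient descent with long steps. Their silver rate is optimal among predetermined step sizes [10, 19]. Their result shows that Theorem 1 needs some bound on the learning rates, and Theorem 3 is proved by simulating their schedule.

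Ma and Zhang [13] proved an $\Omega(T^{-(1+\sqrt5)/2}/\log T)$ lower bound for predetermined Heavy Ball schedules. They allow long steps. Our bound (7) restricts the steps, but it allows feedback and has the tight exponent. Arjevani and Shamir [3] gave lower bounds for more general methods whose coefficients do not depend on the observations.

### 5.3 Adaptive Methods

Adaptive step sizes can beat the silver rate by a polynomial factor [21]. Lower bounds for schedules therefore do not automatically extend to rules. Worst cases for particular conjugate gradient formulas are studied in [5].

Building the function during the run is the resisting oracle technique of Nemirovski and Yudin [14], and local bumps are a standard tool in such arguments. Lemma 1 rests on Boole's identity [4, 12]. Similar weak-type estimates for Green's functions are used in localization theory [1].

## 6 Conclusions

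With learning rates $O(1/L)$ and coefficients in $[0,1]$, no deterministic adaptation of the Heavy Ball method can replace Nesterov's lookahead gradient. The largest convex speedups reported in [18] use $\mu(1+\beta)>1$, on the other side of our threshold. Theorem 3, however, uses an artificial schedule with a very small learning rate, and it gives no guarantee for formula (3). We have not determined whether the logarithms can be removed. Our lower bounds also do not cover negative coefficients, or randomized rules outside the setting of Theorem 2.

## A Proofs

The constants $c,C>0$ may change from line to line. They depend only on the parameters fixed at the start of the theorem being proved.

### A.1 Proof of Lemma 1

We use Boole's identity [4, 12]: for finitely many $c_k\ge0$ and real $\xi_k$, the set where $|\sum_kc_k/(\xi-\xi_k)|>M$ has measure $2\sum_kc_k/M$. For coefficients of either sign, splitting the sum gives the upper bound $4\sum_k|c_k|/M$.

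By (4),

$$v_t=\frac{y_t-y_{t-1}}{b_{t-1}},\qquad v_s=\frac{y_{s+1}-y_s}{b_s}+a_s(\lambda+q_s)y_s.$$

It therefore suffices to bound $y_{s+1}$ and $y_{t-1}$, and we may assume $t\ge s+2$. Let $A=\operatorname{diag}(a_i)_{s<i<t}$, and let $J$ be the positive definite matrix of the form

$$\sum_{i=s}^{t-1}\frac{(x_{i+1}-x_i)^2}{b_i}+\sum_{i=s+1}^{t-1}a_i(1-q_i)x_i^2,\qquad x_s=x_t=0.$$

The interior values of a solution satisfy

$$\big(J-(\lambda+1)A\big)(y_i)_{s<i<t}=\frac{y_s}{b_s}e_{s+1}+\frac{y_t}{b_{t-1}}e_{t-1}.$$

The matrix on the left is singular for at most $T$ values of $\lambda$.

Take $i,j\in\{s+1,t-1\}$. Since $J\succeq e_ie_i^\top/G$, we have $(J^{-1})_{ii}\le G$. Diagonalize $J^{-1/2}AJ^{-1/2}$, call its eigenvalues $\xi_k$, and put $\xi=1/(\lambda+1)\in[1/3,1/2]$. Then

$$\big(J-(\lambda+1)A\big)^{-1}_{ij}=\xi\sum_k\frac{c_k}{\xi-\xi_k},\qquad \sum_k|c_k|\le\sqrt{(J^{-1})_{ii}(J^{-1})_{jj}}\le G.$$

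The set of $\lambda\in[1,2]$ where one of these entries exceeds $M$ in absolute value has measure $O(G/M)$. It is a union of $O(T)$ intervals, because the entries are rational functions of degree at most $T$. Together with the singular values of $\lambda$, it contains a fraction $O(G/M+T/m)$ of $\Lambda$.

For the remaining $\lambda$, both $|y_{s+1}|$ and $|y_{t-1}|$ are at most $2M(|y_s|+|y_t|)$. Choosing $M$ and then $K$ large proves the lemma. ∎

We call the $\lambda$ that satisfy (5) *good for $(s,t)$*. For such $\lambda$, the pair $(y_s,y_t)$ determines the solution. Both $v_s$ and $v_t$ are then linear combinations of $y_s$ and $y_t$, with coefficients bounded by $K$.

### A.2 The Setting for Both Lower Bounds

**The quadratic.** Write $\theta=(z,u,Y)$, with $z,u\in\mathbb R$. The vector $Y$ consists of *layers*, each of which has one coordinate for every *mode* $\lambda\in\Lambda$. For small $\nu>0$, let $f=Q+P$, where

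$$Q=\nu(z^2-zu+u^2)+\tfrac12\sum_{\text{layers}}\sum_{\lambda\in\Lambda}\lambda y_\lambda^2.$$

We will arrange that $P$ and $\nabla P$ vanish at the origin, and that $P$ vanishes at $\theta_1=(1,0,0)$. We will also arrange that $P$ has an $\eta$-Lipschitz gradient in the *scaled coordinates* $(\sqrt\nu z,\sqrt\nu u,Y)$.

Since $\operatorname{diag}(\nu,\nu,I)\preceq\nabla^2Q\preceq2I$, the function $f$ is then $\eta$-nearly quadratic, $3$-smooth and $\nu/2$-strongly convex. Its minimum is $f(0)=0$. Moreover, $f\ge Q/2\ge3\nu z^2/8$ and $f(\theta_1)=\nu$. Hence (6) follows once we show that $z_t\ge3/4$ for all $t\le T$.

The function given to the algorithm is $Lf/(3B)$, with $\nu=6B/\kappa$. In Theorem 2 we take $B=\max(h,1)$. This function belongs to $\mathcal F_{L,\kappa}$. We absorb the factor $L/(3B)$ into the learning rates, so from now on $0\le\epsilon_t\le1/3$.

**Bumps.** Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. The *bump* with center $x_0$, radius $r$ and *force* $w$ is

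$$x\mapsto-\chi(\|x-x_0\|/r)\,\langle w,x-x_0\rangle.$$

Its negative gradient equals $w$ on its *core* $\|x-x_0\|\le r/2$. For an absolute constant $C_0\geq1$, its gradient and Hessian have norms at most $C_0\|w\|$ and $C_0\|w\|/r$. In A.3 and A.4, each bump is a function of a specified subset of the scaled coordinates.

**The slow coordinates.** Put $Z_t=\max_{s\le t}z_s$ and $F_t=-\partial_zP(\theta_t)$. We maintain the invariant

$$z_t\ge\tfrac34Z_t,\qquad 0\le u_t\le\tfrac18Z_t,\qquad z_t\ge\epsilon_{t-1}F_{t-1}. \tag{8}$$

It holds at $t=1$, where the last condition is omitted. Both constructions will satisfy

$$F_t\ge0,\qquad |\partial_uP(\theta_t)|\le\nu Z_t/8. \tag{9}$$

Suppose (8) and (9) hold up to time $t$. For $s\le t$ we then have $-\partial_zf(\theta_s)\ge F_s-2\nu Z_s$ and $-\partial_uf(\theta_s)\in[\nu Z_s/4,\,2\nu Z_s]$. Define $M_t=\sum_{s\le t}\epsilon_s\Pi_{s+1,t}Z_s$. Since $d_{t+1}=-\sum_{s\le t}\epsilon_s\Pi_{s+1,t}g_s$, we obtain

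$$z_{t+1}-z_t\ge\epsilon_tF_t-2\nu M_t,\qquad \tfrac14\nu M_t\le u_{t+1}-u_t\le2\nu M_t. \tag{10}$$

In particular, $u_t$ is nondecreasing. We call the sum of $\epsilon_t$ over a set of steps its *mass*.

**Lemma 2.** *Let $S\ge1$, $\delta\in(0,1)$ and $t\le T\le\delta/(32G^2S\nu)$. Suppose (8) and (9) hold up to time $t$. Suppose also that the steps $1,\dots,t$ split into consecutive intervals, called epochs, of mass at most $S$, and that every epoch $[\tau,\tau']$ except the last satisfies*

$$\Pi_{\tau,\tau'}Z_\tau\le(1-\delta)Z_{\tau'+1}. \tag{11}$$

*Then (8) holds at time $t+1$.*

*Proof.* Fix $s\le t$. The epoch containing $s$ contributes at most $GSZ_s$ to $M_s$. The epoch $j\ge1$ places earlier contributes at most $G^2S(1-\delta)^{j-1}Z_s$. To see this, apply (11) to the intervening epochs and bound the two remaining products by $G$. Therefore

$$2\nu M_s\le4\nu G^2SZ_s/\delta\le Z_s/(8T).$$

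By (10), we get $0\le u_{t+1}\le Z_t/8$ and $z_{t+1}\ge\epsilon_tF_t$. Also, $z$ has lost at most $Z_t/8$ since it last equalled $Z_t$. Thus $z_{t+1}\ge7Z_t/8$, which gives $z_{t+1}\ge3Z_{t+1}/4$. ∎

### A.3 Proof of Theorem 1

Take $\delta=1/2$, $S=C\log^2(1/\nu)$ with $C$ large, $T=\lfloor1/(64G^2S\nu)\rfloor$ and $m=KT$. Divide $Y$ into $T$ *blocks* of $4T$ layers each. Every epoch will use a new block.

We start with $P$ equal to $\eta/6$ times the squared distance from $(Y,\sqrt\nu z)$ to the cone $\{(Y,\zeta):\|Y\|\le\zeta\}$. This term has an $\eta/3$-Lipschitz gradient in scaled coordinates. For $z>0$ it equals $\frac\eta{12}(\|Y\|-\sqrt\nu z)_+^2$. Its gradient in $Y$ at $\theta_t$ is therefore $q_tY_t$, for a scalar $q_t\in[0,1]$. No other term of $P$ will depend on $z$, so

$$F_t=\tfrac\eta6\sqrt\nu\,(\|Y_t\|-\sqrt\nu z_t)_+. \tag{12}$$

After $\theta_t$ is computed, and before the rule observes it, we may add one bump. Its support will miss the origin and all earlier iterates, so the run on the final function is the run we construct. There are two kinds of bumps, *seeds* and *pumps*. Each kind will contribute at most $\eta/3$ to the scaled Hessian.

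We argue by induction on time, assuming (8) up to the present.

**Epochs.** In an epoch starting at $\tau$, put $Z=Z_\tau$ and $b_t=\Pi_{\tau,t}$. End the epoch at the first step $\tau'$ with $b_{\tau'}<1/2$ or $Z_{\tau'+1}\ge2GZ$. Then (11) holds. All its earlier steps satisfy $b_t\in[1/2,G]$ and $Z_{t+1}<2GZ$. By Lemma 2, it remains to verify (9) and to bound the mass of the epoch by $S$.

Let $X_t$ be the position in this epoch's block. It is zero for $t\le\tau$. For a coordinate $y$ of the block, put $v_t=(y_t-y_{t-1})/b_{t-1}$ and $a_t=\epsilon_t/b_t$. If the bumps exert force $\phi_t$ on this coordinate, then

$$v_{t+1}=v_t-a_t(\lambda+q_t)y_t+a_t\phi_t,\qquad y_{t+1}=y_t+b_tv_{t+1}\qquad(\tau\le t<\tau').$$

We call the coordinate *free* while $\phi_t=0$. Lemma 1 applies to free coordinates.

Suppose $y$ is free, and a coordinate $\tilde y$ of the same mode receives force $\phi_t$. Their Wronskian $W_t=y_t\tilde v_t-v_t\tilde y_t$ then satisfies

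$$W_{t+1}=W_t+a_t\phi_ty_t. \tag{13}$$

**Seeds.** Call a step *heavy* if $\epsilon_t\ge1/T$. We add nothing until one heavy step has occurred. From then on, (10) shows that consecutive values of $\sqrt\nu u_t$ in the epoch differ by at least $2r_0$, where

$$r_0=\nu^{3/2}Z/(16GT).$$

At each following time, add a bump in the variables $(\sqrt\nu u,X)$, centered at the current point, with radius $r_0$. Its force is $\phi_0=\eta r_0/(3C_0T\sqrt m)$ on every coordinate of one unused layer, and zero elsewhere. Stop after two more heavy steps $s_1<s_2$. This part of the epoch has mass at most $4$.

By the spacing in $u$, a seed misses the origin, all earlier iterates and all later iterates of its epoch. After its epoch, it can affect only $u$ and its own block. There are at most $T$ seeds in the whole run. Their scaled Hessians add up to at most $\eta/3$, and their derivatives in $u$ add up to at most $\nu Z_t/8$ in absolute value. Pumps will not depend on $u$, so (9) holds.

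For each mode, keep the two coordinates pushed at $s_1$ and $s_2$. Call the mode *well seeded* if it is good for $(s_1,s_2)$. For such a mode, Lemma 1 shows that the first coordinate has size at least $a_{s_1}\phi_0/K$ at time $s_2$. By (13), the Wronskian of the two coordinates afterwards has size at least

$$a_{s_1}a_{s_2}\phi_0^2/K\ge\nu^CZ^2. \tag{14}$$

**Teams.** The rest of the epoch is divided into *rounds*. For each mode we maintain two sets of coordinates, called *teams*. Both start with the two seeded coordinates, which get indices $1$ and $2$. At the end of round $j$, at most one of the two teams receives one new member, with index $j+2$.

For a team, let $\mathbf y_t$ and $\mathbf v_t$ be the vectors of positions and velocities of its members. Let $\Delta$ be their Gram determinant. By the Cauchy–Binet formula, $\Delta$ is the sum of the squared Wronskians of all pairs of members. While the team is unchanged and its members are free, both $\Delta$ and the span of $\mathbf y_t,\mathbf v_t$ are constant.

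Let $\sigma_t(\lambda)$ be the smaller of the two teams' least singular values of the two-column matrix $[\mathbf y_t\ \mathbf v_t]$. Let $\bar\sigma_t$ be a median of $\sigma_t(\lambda)$ over the modes. It is positive by (14).

In round $j$, for each of the two team labels and each $1\le i\le j+1$, consider the set

$$E_t=\{\lambda:\ \|\mathbf v_t^{\ge i}\|>2K\|\mathbf y_t^{\ge i}\|\}, \tag{15}$$

where the superscript keeps the members of index at least $i$. Call $t$ *ordinary* if each of these $2(j+1)$ sets contains at most $1/20$ of the modes.

**Pumps.** Each round uses four unused layers, which give two *candidates* per team and mode. For each team, fix an orthonormal basis $e_1,e_2$ of a plane containing $\mathbf y_t$ and $\mathbf v_t$ at the start of the round.

At each ordinary time, add a bump in the variable $X$, centered at $X_t$, with radius

$$r_t=\sqrt m\,\bar\sigma_t/(21K).$$

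Its force on a team's candidate $l\in\{1,2\}$ is

$$c_1\bar\sigma_t\operatorname{sign}\langle e_l,\mathbf y_t\rangle,\qquad c_1=\eta/(126C_0K),$$

and its force on all other coordinates is zero. Its Hessian has norm at most $\eta/3$. The round ends when its ordinary steps reach mass $S_0=72KG/c_1$.

**Claim 1.** *If $t$ is ordinary, then $\|X_s-X_t\|\ge3r_t$ for every other time $s$ of the epoch. Team members stay free after they join.*

We use induction on the later of $s$ and $t$. Before that time, no iterate of the epoch has met a pump other than its own, and its own pump pushes only candidates. So the members have stayed free.

Fix $s$. For each mode, choose a team that contains, at time $t$, no member from the round of $s$. If $s$ precedes the rounds, choose either team. Each member is then either free between $s$ and $t$, or was not pushed before step $s$ and has $y_s=0$. Members of the second kind are those of index at least $i$, where $i$ depends only on $s$.

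At least $1/2-2/20-1/1600\ge1/3$ of the modes have $\sigma_t(\lambda)\ge\bar\sigma_t$, are good for the pair $s,t$, and lie outside the two sets (15) for this $i$. Take such a mode. Free solutions satisfy $v_t=\alpha y_t+\alpha'y_s$ with $|\alpha|,|\alpha'|\le K$. Hence, for members of the first kind,

$$v_t-(\alpha+\alpha')y_t=\alpha'(y_s-y_t).$$

For members of the second kind, (15) gives

$$\|\mathbf v_t^{\ge i}-(\alpha+\alpha')\mathbf y_t^{\ge i}\|\le4K\|\mathbf y_t^{\ge i}\|=4K\|\mathbf y_t^{\ge i}-\mathbf y_s^{\ge i}\|.$$

Together these give

$$\bar\sigma_t\le\|\mathbf v_t-(\alpha+\alpha')\mathbf y_t\|\le4K\|\mathbf y_t-\mathbf y_s\|.$$

Summing squares over the modes yields $\|X_t-X_s\|\ge\sqrt{m/3}\,\bar\sigma_t/(4K)\ge3r_t$. This proves the claim.

Since $X_\tau=0$, the pumps also miss the origin and all iterates before the epoch. Pumps in one block have disjoint supports, and pumps in different blocks depend on different variables. Their total Hessian therefore has norm at most $\eta/3$.

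**Claim 2.** *Round $j$ has mass at most $S_0+1+80(j+1)$.*

Fix a team label and an index $i$. For times $s<t$ in the round and a good mode, Lemma 1 gives

$$\|\mathbf v_s^{\ge i}\|+\|\mathbf v_t^{\ge i}\|\le2K\big(\|\mathbf y_s^{\ge i}\|+\|\mathbf y_t^{\ge i}\|\big).$$

So $E_s\cap E_t$ contains at most $1/1600$ of the modes. If $40$ of these sets each contained more than $1/20$ of the modes, their union would contain a fraction greater than $2-\binom{40}{2}/1600>1$. Thus at most $80(j+1)$ times in the round are not ordinary, and the claim follows.

**Claim 3.** *At the end of a round, for a set of well seeded modes making up at least $1/6$ of $\Lambda$, one team can at least double its $\Delta$ by admitting one candidate.*

At an ordinary time, call a mode *productive* if it is well seeded, has $\sigma_t(\lambda)\le\bar\sigma_t$, and lies outside both sets (15) with $i=1$. At least $1/3$ of the modes are productive.

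For a productive mode, credit the step to a team attaining $\sigma_t(\lambda)$. The larger singular value of this team is $\sqrt\Delta/\sigma_t(\lambda)$. It is also at most $\|\mathbf y_t\|+\|\mathbf v_t\|\le3K\|\mathbf y_t\|$. Therefore

$$\bar\sigma_t\|\mathbf y_t\|\ge\sqrt\Delta/(3K).$$

By averaging, at least $1/6$ of the modes are productive on steps of total mass at least $S_0/6$. For each of these modes, one team is credited with mass at least $S_0/12$.

Let $\mathbf W^l$ be the vector of Wronskians between this team's members and its candidate $l$ at the end of the round. By (13) and $a_t\ge\epsilon_t/G$,

$$\langle e_1,\mathbf W^1\rangle+\langle e_2,\mathbf W^2\rangle\ge c_1\sum_{t\text{ ordinary}}a_t\bar\sigma_t\|\mathbf y_t\|\ge\frac{c_1S_0}{36KG}\sqrt\Delta=2\sqrt\Delta.$$

One candidate therefore has $\|\mathbf W^l\|^2\ge\Delta$, and admitting it adds $\|\mathbf W^l\|^2$ to $\Delta$. We make one such admission for each of these modes, and no others. This proves the claim.

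**The number of rounds.** Suppose $k$ rounds have been completed by a time $t\le\tau'$. By Claim 3, some well seeded mode has had at least $k/6$ doublings. By (14), one of its teams satisfies

$$\Delta\ge2^{k/12}\nu^CZ^4. \tag{16}$$

For $\tau\le s<t$, the invariant (8) gives $\epsilon_sF_s\le Z_{s+1}<2GZ$. By (12), it follows that $\epsilon_s\|Y_s\|\le CZ/\sqrt\nu$. Since $\|g_s\|\le3\|\theta_s\|$, we also have $\epsilon_s\|g_s\|\le CZ/\sqrt\nu$.

The block starts at rest at zero, so all its positions and velocities are at most $CT^2Z/\sqrt\nu$. As $T\le1/\nu$, this gives $\Delta\le\nu^{-C}Z^4$. Comparing with (16), we get $k\le C\log(1/\nu)$.

Claim 2, applied also to the unfinished round, now bounds the mass of the epoch by $C\log^2(1/\nu)$. This constant does not depend on the one in the definition of $S$, so we may choose $S$ at least this large. Lemma 2 completes the induction. Hence $z_t\ge3/4$ for all $t\le T$, and the dimension is $2+4T^2m=O(\kappa^3)$. ∎

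### A.4 Proof of Theorem 2

We use the setting of A.2 with $G=1$ and a constant rescaled learning rate $\epsilon\in(0,1/3]$. The cone term of A.3 is not used. Let $n=\lceil C\log(1/\nu)\rceil$, with $C$ chosen below.

**A growing orbit.** Define $\alpha_\lambda\in(0,\pi/2)$ by $2\cos\alpha_\lambda=2-\epsilon\lambda$. In one layer, put $p_i=m^{-1/2}(\sin i\alpha_\lambda)_{\lambda\in\Lambda}$. For large $m$,

$$\operatorname{dist}(p_i,\mathbb Rp_j)\ge c_2\qquad(0\le j<i\le n), \tag{17}$$

where $c_2>0$ depends only on $\epsilon$.

To prove (17), let $m\to\infty$. Then $\langle p_i,p_j\rangle\to\frac12(I_{i-j}-I_{i+j})$, where $I_l=\int_1^2\cos(l\alpha_\lambda)\,d\lambda$. We have $I_l\to0$ and $\sup_{l\ne0}|I_l|<1$. The limiting norms are thus bounded below for $i\ge1$. The limiting angles are bounded away from $0$ and $\pi$ when $j$ is large, and also when $j\ge1$ is bounded and $i$ is large. The finitely many remaining pairs with $j\ge1$ are linearly independent as functions of $\lambda$. This proves (17).

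For a constant $\rho\in(1,2)$, put $\hat y_i=\rho^ip_i$ and $r_i=c_2\rho^i/3$. By (17), the balls of radius $r_i$ around $\hat y_i$, for $1\le i\le n$, are disjoint and miss the origin.

Let $R=\operatorname{diag}(2-\epsilon\lambda)$. For $1\le i<n$, place a bump at $\hat y_i$ with radius $r_i$ and force

$$w_i=\frac{\hat y_{i+1}-R\hat y_i+\hat y_{i-1}}\epsilon=\frac{\rho^i}{\epsilon}\big((\rho-1)p_{i+1}+(\rho^{-1}-1)p_{i-1}\big).$$

Choose $\rho$ close enough to one that these bumps have Hessians of norm at most $\eta/3$.

**The function.** Take $N=\lceil\nu^{-4}\rceil$ layers, indexed by $0\le l<N$. Put

$$U_l=\tfrac14\epsilon\nu(1+\nu^2)^l,\qquad A_l=\nu^3U_l.$$

Layer $l$, with variable $y$, contributes three kinds of terms to $P$.

1. The bumps above, with centers, radii and forces multiplied by $A_l$.
2. A seed in the variables $(\sqrt\nu u,y)$, with center $(\sqrt\nu U_l,0)$, radius $4\nu^{5/2}U_l$ and force $(0,A_l\hat y_1/\epsilon)$.
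3. The term $-(c_3/N)\,r^2\chi(\|y-A_l\hat y_n\|/r)\tanh(\sqrt\nu z/r)$, where $r=A_lr_n$.

The seeds have bounded overlap in $u$, and each has scaled Hessian $O(\sqrt\nu)$. For a small constant $c_3$, the terms of the third kind have total scaled Hessian at most $\eta/3$. So $P$ meets the requirements of A.2 when $\nu$ is small. Also, $F_t\ge0$.

**The run.** Take any sequence $\gamma_t\in[0,1]$, and argue by induction on $t\le T\le1/\nu$. By (8) and (10),

$$u_{t+1}-u_t\ge\epsilon\nu Z_t/4\ge2\epsilon\nu u_t.$$

Each interval $|u-U_l|\le4\nu^2U_l$ is therefore visited at most once. Until that visit, layer $l$ is at rest at zero. At $y=0$ the seed has zero derivative in $u$, so (9) holds.

Divide time into epochs of $n+2$ steps. Consider a completed epoch $[\tau,\tau']$, and suppose that (11) fails for a small constant $\delta\le1/2$. Then $\Pi_{\tau,\tau'}>1-\delta$ and $Z_{\tau'+1}<2Z_\tau$. In particular, $\sum_{t=\tau}^{\tau'}(1-\gamma_t)\le2\delta$.

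Smoothness gives $\|\theta_t\|\le5^t$. Hence some $l<N$ satisfies $U_l\le u_{\tau+1}<U_{l+1}$, and this $l$ has $U_l\ge\epsilon\nu Z_\tau/8$. The iterate $\theta_{\tau+1}$ lies in the core of seed $l$.

Write $A_ly_i$ for the position of layer $l$ at time $\tau+1+i$. Then $y_0=\hat y_0$ and $y_1=\hat y_1$. While $y_i$ lies in the core around $\hat y_i$, the error $\xi_i=y_i-\hat y_i$ obeys

$$\xi_{i+1}=R\xi_i-\xi_{i-1}-(1-\gamma_{\tau+1+i})(y_i-y_{i-1})\qquad(1\le i<n).$$

The impulse responses $\sin(i\alpha_\lambda)/\sin\alpha_\lambda$ of this recurrence are uniformly bounded. By induction, $\|\xi_i\|\le C\delta\rho^i\le r_i/2$ for all $i\le n$, provided $\delta$ is small enough. The choice of $\delta$ does not depend on $n$.

At time $\tau'$, the cutoff in the third term of layer $l$ is therefore one. Its radius satisfies $r=A_lr_n\ge c\nu^4\rho^nZ_\tau$. Taking the constant in $n$ large gives $\sqrt\nu z_{\tau'}\le r$ and

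$$\epsilon F_{\tau'}\ge\frac{\epsilon c_3\sqrt\nu\,r}{3N}\ge2Z_\tau.$$

This contradicts (8) at time $\tau'+1$. So every completed epoch satisfies (11). Lemma 2, with $S=n+2$, gives $z_t\ge3/4$ for $t\le c/(\nu\log(1/\nu))$. ∎

### A.5 Proof of Theorem 3

We use the following result of [2]. Define $h^{(1)}=(\sqrt2)$ and $h^{(k+1)}=(h^{(k)},1+\varrho^{k-1},h^{(k)})$. On a $1$-smooth convex function, gradient descent with the $n=2^k-1$ step sizes $h^{(k)}$ ends with error at most $\|x_0-x^*\|^2/(2n^{\log_2\varrho})$. These step sizes are at least one, and their sum is $\varrho^k-1$.

Scale $f$ so that $L=1/2$. Choose the least $k$ with $n^{\log_2\varrho}\ge8\kappa$, and put $\nu=\varrho^{-k}/2$. Then $\nu\le1/(16\kappa)$, $1/\nu=O(\kappa)$ and $k=O(\log\kappa)$.

**The schedule tolerates small errors.** Suppose that, for $0\le i<n$,

$$x_{i+1}=x_i-h_i(\nabla f(x_i)+e_i),\qquad \|e_i\|\le\zeta\|\nabla f(x_i)\|,\qquad \zeta=\frac{\nu^{2k+2}}{24C_0}. \tag{18}$$

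Put $R=\|x_0-x^*\|$ and $A=12C_0\nu^{-2}\max_i\|e_i\|$. Define $u_0=A$ and $u_{i+1}=(1-\nu h_i)u_i$. These numbers lie in $[A/2,A]$ and are at least $\nu A/2$ apart.

To $f(x)+\nu u^2/2$, add a bump with radius $\nu A/6$ and force $(-e_i,0)$ at each point $(x_i,u_i)$, $i<n$. If $A=0$, add none. The supports are disjoint and miss both $(x_n,u_n)$ and $(x^*,0)$. The resulting function is $1$-smooth and $\nu/2$-strongly convex, with minimizer $(x^*,0)$. On it, $(x_i,u_i)$ is an exact run of the schedule.

Every prefix of $h^{(k)}$ splits into at most $k$ complete schedules and at most $k$ single steps. Each piece multiplies the distance to the minimizer by at most $1/\nu$. For complete schedules this follows from the cited bound and strong convexity, and for single steps it follows from smoothness.

Thus $\|\nabla f(x_i)\|\le\nu^{-2k}(R+A)$. By (18), $A\le(R+A)/2$, so $A\le R$. The cited bound now gives

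$$f(x_n)-f^*\le\frac{R^2}{8\kappa}\le\frac12\big(f(x_0)-f^*\big).$$

**Momentum simulates each step.** Let $\epsilon=\exp(-C\log^2\kappa)$ and

$$\ell=1+\big\lceil\log(1/(\nu\epsilon))/\log\bar\gamma\big\rceil=O(\log^2\kappa).$$

For large $C$, we have $2\epsilon\ell^4\le\zeta$. Use coefficient zero once, followed by a constant coefficient $\gamma\in[1,\bar\gamma]$ for $\ell-1$ steps. Numbering these steps from one, we have

$$\theta_{j+1}-\theta_1=-\epsilon\sum_{i=1}^j(1+\gamma+\dots+\gamma^{j-i})g_i\qquad(j\le\ell). \tag{19}$$

At $j=\ell$, the total weight of the gradients is at most $\epsilon\ell^2\le1$ when $\gamma=1$, and at least $1/\nu$ when $\gamma=\bar\gamma$. By continuity, we can make it equal to any step size $h$ of the schedule.

Let $\omega=\max_{j\le\ell+1}\gamma^{1-j}\|\theta_j-\theta_1\|$. Then $\|g_i-g_1\|\le\gamma^{i-1}\omega$. By (19), $\omega\le\epsilon\ell^2(\|g_1\|+\omega)$, and so $\omega\le2\epsilon\ell^2\|g_1\|$. Using (19) again, together with $\epsilon\gamma^{\ell-1}\le h$, we find

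$$\|\theta_{\ell+1}-\theta_1+hg_1\|\le\epsilon\ell^2\gamma^{\ell-1}\omega\le2\epsilon\ell^4h\|g_1\|\le\zeta h\|g_1\|.$$

So $\ell$ iterations perform one step of (18). The whole schedule takes $n\ell=O(\kappa^{\log_\varrho2}\log^2\kappa)$ iterations. ∎
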